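\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\smCE}{smCE}
\DeclareMathOperator{\TCE}{TCE}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\BCSoftmax}{BCSoftmax}
\DeclareMathOperator{\UBSoftmax}{UBSoftmax}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\fPB}{f_{\mathrm{PB}}}
\newcommand{\Dval}{D_{\mathrm{val}}}

\title{Probability Bounding Revisited: A Short Proof of the\\ Calibration Error Bound via Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
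Probability bounding (PB), due to Atarashi, Oyama, Arai, and Kashima, recalibrates a classifier by confining its probabilities to a learned interval.
Its main statistical guarantee bounds the smooth calibration error in terms of the empirical post-processing gap.
The original proof uses covering numbers, two chaining arguments, and a union bound over scales.
In this work, we prove the guarantee from the fundamental theorem of calculus, a second-order Taylor expansion, and one application of McDiarmid's inequality.
The proof takes less than a page and gives a stronger bound, whose sampling term is $O(N^{-1/2})$ instead of $O(N^{-1/4})$ and does not depend on the learned interval.
We also give short, independent proofs of the effectiveness theorem for PB and of the sorting formulas for the box-constrained softmax.
\end{abstract}

\section{Introduction}

A post-hoc calibration method adjusts a trained classifier using validation data.
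A guarantee for such a method must account for the dependence of the adjusted classifier on those data.
Atarashi et al.~\citep{atarashi} proposed \textbf{probability bounding} (\textbf{PB}), which learns a lower and an upper bound on the output probabilities, and proved such a guarantee for its smooth calibration error.
We take this result, restated in~\eqref{eq:original}, as their main theorem.

Their proof bounds the calibration error by a population loss gap~\citep{blasiok-loss} and then compares that gap with its empirical version.
This requires uniform convergence of the logistic loss over all clipping levels and all Lipschitz post-processings.
They obtain it through symmetrization, contraction, the metric entropy of Lipschitz functions, and two chaining computations.
Because logits are unbounded, they also need a union bound over dyadic clipping levels.

In this study, we remove all of these tools.
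The key observation is that every function whose mean appears in the smooth calibration error of PB is bounded by $1$ and is $2$-Lipschitz in the \emph{original} predicted probability, whatever bounds are learned.
Integration by parts then controls all their sampling errors at once through two empirical distribution functions, one for each label.
The only quantity left to estimate is the variance of a Bernoulli average.

Our contributions are as follows:
\begin{itemize}
    \item We give a short proof of the calibration error bound, with smaller constants and a better rate (Theorem~\ref{thm:main}, proved in Appendix~\ref{sec:proof-main}). The only result it cites is McDiarmid's inequality.
    \item We shorten the proofs of the two other principal guarantees in~\citep{atarashi}: the conditions under which PB helps (Theorem~\ref{thm:effective}) and the formulas that compute it exactly (Theorem~\ref{thm:sorted}). Neither is needed for Theorem~\ref{thm:main}.
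\end{itemize}

\paragraph{Notation.}
Let $\sigma(v)=1/(1+e^{-v})$, so that $0<\sigma'\le 1/4$, and let $\clip(u,a,b)=\max(a,\min(u,b))$.
On vectors, $\clip$, $\min$, and $\preceq$ act coordinatewise.
We write $\Delta^K$ for the probability simplex, $\bm{a}_{i:j}$ for $(a_i,\ldots,a_j)$, and $(\bm{u},\bm{v})$ for a concatenation when a single vector is meant.

\section{Problem Setting}

We recall the definitions from~\citep{atarashi}.

\paragraph{Classification problem.}
Let $(X,Y)\sim\mathcal{D}$ take values in $\mathcal{X}\times\{0,1\}$.
Fix a measurable logit function $g:\mathcal{X}\to\real$ and put $f=\sigma\circ g$.
The validation set $\Dval$ consists of $N$ independent draws from $\mathcal{D}$.
We use $\E$ for expectation over a fresh pair $(X,Y)$, $\Eh$ for the average over $\Dval$, and $\E_{\Dval}$ for expectation over the draw of $\Dval$.

\paragraph{Calibration error and post-processing gap.}
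Let $\mathcal{H}$ be the set of $1$-Lipschitz maps $[0,1]\to[-1,1]$.
A predictor $q:\mathcal{X}\to(0,1)$ has smooth and true calibration errors
\[
    \smCE(q)=\sup_{\eta\in\mathcal{H}}\E\bigl[\eta(q(X))(Y-q(X))\bigr],
    \qquad
    \TCE(q)=\E\bigl|q(X)-\E[Y\mid q(X)]\bigr|.
\]
Let $\mathcal{K}$ consist of the maps $\kappa:\real\to\real$ for which $v\mapsto\kappa(v)-v$ is $1$-Lipschitz with values in $[-4,4]$.
For the loss $\ell(y,p)=-y\log p-(1-y)\log(1-p)$, the empirical post-processing gap is
\[
    \hat G(q)=\Eh\,\ell(Y,q(X))-\inf_{\kappa\in\mathcal{K}}\Eh\,\ell\bigl(Y,(\sigma\circ\kappa\circ\sigma^{-1}\circ q)(X)\bigr)\ \ge 0 .
\]

\section{Probability Bounding}

In this section, we define PB and state the results. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Box-constrained softmax.}
Let $\tau>0$, $\bm{g}\in\real^K$, and $\bm{0}\preceq\bm{a}\preceq\bm{b}$ with $\sum_i a_i\le 1\le\sum_i b_i$. Define
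\begin{equation}
    \BCSoftmax_\tau(\bm{g};\bm{a},\bm{b})
    =\argmax_{\bm{p}\in\Delta^K,\ \bm{a}\preceq\bm{p}\preceq\bm{b}}\ \bm{g}^\top\bm{p}-\tau\sum_i p_i\log p_i .
    \label{eq:bcsoftmax}
\end{equation}
The case $\bm{a}=\bm{0}$ is written $\UBSoftmax_\tau(\bm{g},\bm{b})$.

\paragraph{Binary PB.}
For $a\in[0,1/2]$ and $b\in[1/2,1]$, the prediction $\fPB(\bm{x};a,b)$ is the first coordinate of $\BCSoftmax_1((g(\bm{x}),0);(a,a),(b,b))$.
Put $\tilde a=\max(a,1-b)$.
For $\bm{p}=(u,1-u)$, the constraints read $\tilde a\le u\le 1-\tilde a$, and the objective has derivative $g(\bm{x})-\sigma^{-1}(u)$, which changes sign from positive to negative at $u=f(\bm{x})$. Hence
\begin{equation}
    \fPB(\bm{x};a,b)=\clip(f(\bm{x}),\tilde a,1-\tilde a).
    \label{eq:clip}
\end{equation}
PB selects a pair $(\hat a,\hat b)$ minimizing $\Eh\,\ell(Y,\fPB(X;a,b))$ and returns $\hat f_{\mathrm{PB}}=\fPB(\cdot;\hat a,\hat b)$.

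\subsection{Theoretical Analysis of PB}

\paragraph{Calibration error analysis.}
Let $B_k=\sigma^{-1}(1-2^{-k})\ge0$, and let $\hat k$ be the least positive integer with $\max(\hat a,1-\hat b)\ge 2^{-\hat k}$.
The theorem of~\citep[Section~3.1]{atarashi} states that, with probability at least $1-\delta$,
\begin{equation}
    \smCE(\hat f_{\mathrm{PB}})^2\le\frac{\hat G(\hat f_{\mathrm{PB}})}{2}
    +\frac{1}{\sqrt N}\left(42B_{\hat k}+144+(B_{\hat k}+2)\sqrt{\frac{\log(2^{\hat k+2}/\delta)}{2}}\right).
    \label{eq:original}
\end{equation}
We prove the following stronger statement under the same assumptions.

\begin{theorem}\label{thm:main}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, all the predictors $q=\fPB(\cdot;a,b)$ simultaneously satisfy
\begin{equation}
    \smCE(q)\le\sqrt{\frac{\hat G(q)}{2}}+\frac{3+\sqrt{2\log(1/\delta)}}{\sqrt N}
    \label{eq:main}
\end{equation}
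and, for every positive integer $k$ with $\tilde a\ge 2^{-k}$,
\begin{equation}
    \smCE(q)^2\le\frac{\hat G(q)}{2}
    +\frac{1}{\sqrt N}\left(\frac32B_k+3+(B_k+2)\sqrt{\frac{\log(1/\delta)}{2}}\right).
    \label{eq:squared}
\end{equation}
\end{theorem}

Taking $(a,b,k)=(\hat a,\hat b,\hat k)$ in~\eqref{eq:squared} and comparing term by term gives~\eqref{eq:original} for every $N$ and $\delta$.

\begin{remark}
After taking square roots, the sampling term in~\eqref{eq:original} has order $N^{-1/4}$ for fixed $\hat k$, whereas that in~\eqref{eq:main} has order $N^{-1/2}$.
The bound~\eqref{eq:main} also covers $(\hat a,\hat b)=(0,1)$, for which no finite $\hat k$ exists.
\end{remark}

\paragraph{Conditions for PB effectiveness.}
The other theorem of~\citep[Section~3.1]{atarashi} concerns a baseline whose extreme predictions are too extreme.
We state it with the size of the improvement made explicit.

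\begin{theorem}\label{thm:effective}
Let $m=\E[Y\mid f(X)]$, $0<a_0<1/2<b_0<1$, and $\varepsilon_{\mathrm{UC}},\varepsilon_{\mathrm{OC}}>0$.
Suppose that, almost surely, $m\ge f(X)+\varepsilon_{\mathrm{UC}}$ when $f(X)\le a_0$, and $m\le f(X)-\varepsilon_{\mathrm{OC}}$ when $f(X)\ge b_0$.
Put $a^*=\min(a_0,1-b_0,\varepsilon_{\mathrm{UC}},\varepsilon_{\mathrm{OC}})$.
If $a\le a^*$ and $b\ge 1-a^*$, then $q=\fPB(\cdot;a,b)$ satisfies
\[
    \TCE(q)\le\TCE(f)-\E|q(X)-f(X)|.
\]
Moreover, for every proper convex loss, the expected loss of $q$ is at most that of $f$.
\end{theorem}

In particular, $\TCE$ strictly decreases whenever clipping changes the prediction with positive probability.

\subsection{Exact Computation of the Box-Constrained Softmax}

We next turn to general $K$. Put $w_i=e^{g_i/\tau}$, so that $\Softmax_\tau(\bm{g})=\bm{w}/\sum_i w_i$.
The algorithms of~\citep[Section~3.2]{atarashi} rest on the following two formulas.

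\begin{theorem}\label{thm:sorted}
\textup{(i)} Suppose $b_1/w_1\le\cdots\le b_K/w_K$.
Put $s_k=1-\sum_{i\le k}b_i$ and $r_k=\sum_{i>k}w_i$.
There is a least $\rho\in\{0,\ldots,K-1\}$ with $w_{\rho+1}s_\rho/r_\rho\le b_{\rho+1}$, and
\[
    \UBSoftmax_\tau(\bm{g},\bm{b})=\bigl(\bm{b}_{1:\rho},\ s_\rho\Softmax_\tau(\bm{g}_{\rho+1:K})\bigr).
\]
\textup{(ii)} Suppose $a_1/w_1\ge\cdots\ge a_K/w_K$.
Put $s_k=1-\sum_{i\le k}a_i$ and $K'=\max\{k\le K:\sum_{i>k}b_i\ge s_k\}$.
For $0\le k\le K'$, let
\[
    \bm{p}(k)=\bigl(\bm{a}_{1:k},\ s_k\UBSoftmax_\tau(\bm{g}_{k+1:K},\bm{b}_{k+1:K}/s_k)\bigr),
\]
where the second block is read as zero if $s_k=0$.
The indices $k$ with $\bm{a}\preceq\bm{p}(k)\preceq\bm{b}$ form a nonempty interval $\{\rho,\ldots,K'\}$, and $\BCSoftmax_\tau(\bm{g};\bm{a},\bm{b})=\bm{p}(\rho)$.
\end{theorem}

The interval property in (ii) justifies the binary search for $\rho$ used in~\citep{atarashi}.

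\section{Related Work}

\subsection{Generalization of Calibration Errors}

The inequality between smooth calibration error and the post-processing gap is due to B{\l}asiok et al.~\citep{blasiok-loss}.
Step~2 of our main proof is their descent argument, written out for the empirical distribution.
B{\l}asiok et al.~\citep{blasiok-distance} showed that the smooth calibration error of a fixed predictor can be estimated at rate $N^{-1/2}$.
Its stability under perturbations and its relation to the earthmover distance are surveyed in~\citep{gopalan-hu}.

The closest results for learned predictors, apart from~\citep{atarashi}, are those of Futami and Nitanda~\citep{futami} and Fujisawa and Futami~\citep{fujisawa}.
Both first bound the empirical smooth calibration error and then pass to the population.
The latter work does so through the empirical post-processing gap, and its bounds have the same shape as~\eqref{eq:main}.
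We follow this order of steps.
Their passage to the population uses covering numbers or the Rademacher complexity of a general predictor class, and the population bounds in~\citep{futami} contain unspecified universal constants.
For PB, we replace that passage by the identity in~\eqref{eq:parts}.

Integrating the pointwise standard deviation of an empirical distribution function is the classical way to bound the expected Wasserstein distance on the line; see Bobkov and Ledoux~\citep{bobkov}.
Combining such a bound with bounded differences is also standard.
In calibration, Rossellini et al.~\citep{rossellini} use interval indicators to control weights of bounded variation.
We claim none of these techniques as new.
What we add is the observation that they handle the learned bounds and the test function together, and that the tangent to $\sigma$ at $0$ recovers the exact coefficient $B_k+2$ in~\eqref{eq:original}.

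\subsection{Clipping and Box Constraints}

Formula~\eqref{eq:clip}, the threshold $a^*$, and the convexity argument in Theorem~\ref{thm:effective} come from~\citep{atarashi}.
Our change to that proof is to replace the region-by-region computation of $\TCE$ by Jensen's inequality.
The upper-bounded softmax was introduced by Martins and Kreutzer~\citep{martins}.
Problem~\eqref{eq:bcsoftmax} is a separable resource allocation problem, for which clipping at a single multiplier and searching its breakpoints are classical~\citep{patriksson}.
We prove the needed case in Lemma~\ref{lem:clip} and read both sorting formulas from it.

\section{Conclusion}

We proved the calibration error bound for PB, in a stronger form, without covering numbers, chaining, Rademacher complexity, or a union bound.
The argument works because binary PB is a $1$-Lipschitz function of one fixed score.
Like the original theorem, it does not address multiclass calibration error or instance-dependent bounds.

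\newpage
\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\paragraph{Preliminary.}
We use McDiarmid's inequality~\citep{mcdiarmid}: if a measurable function $W$ of $N$ independent variables changes by at most $c$ when any one variable is replaced, then, with probability at least $1-\delta$, it exceeds its mean by at most $c\sqrt{N\log(1/\delta)/2}$.

\begin{proof}
\emph{Step 1: the sampling error.}
Let $\mathcal{F}$ be the set of functions $h:\{0,1\}\times[0,1]\to[-1,1]$ that are $2$-Lipschitz in the second argument, and put
\[
    W=\sup_{h\in\mathcal{F}}(\E-\Eh)\,h(Y,f(X)),
    \qquad
    d_y(t)=(\E-\Eh)\,\mathbf{1}\{Y=y,\ f(X)\le t\}.
\]
For fixed labels, $W$ is Lipschitz in the $N$ sampled values of $f$, so it is measurable.
Since $h(y,p)=h(y,1)-\int_0^1\mathbf{1}\{p\le t\}\,\partial_th(y,t)\,dt$, Fubini's theorem gives
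\begin{equation}
\begin{split}
    (\E-\Eh)\,h(Y,f(X))
    &=\sum_{y=0}^{1}\Bigl(h(y,1)\,d_y(1)-\int_0^1\partial_th(y,t)\,d_y(t)\,dt\Bigr)\\
    &\le\sum_{y=0}^{1}\Bigl(|d_y(1)|+2\int_0^1|d_y(t)|\,dt\Bigr).
\end{split}
\label{eq:parts}
\end{equation}
The last expression does not involve $h$, so it bounds $W$.
Each $d_y(t)$ has mean zero and variance at most $1/(4N)$, so $\E_{\Dval}|d_y(t)|\le1/(2\sqrt N)$ and $\E_{\Dval}W\le3/\sqrt N$.
Replacing one sample point changes $W$ by at most $2/N$.
Thus, with probability at least $1-\delta$,
\[
    W\le\varepsilon:=\frac{3+\sqrt{2\log(1/\delta)}}{\sqrt N}.
\]
The rest of the proof is deterministic on this event.

\emph{Step 2: the empirical error.}
Fix any $q=\fPB(\cdot;a,b)$ and $\eta\in\mathcal{H}$, and put $\beta=\Eh[\eta(q(X))(Y-q(X))]\in[-1,1]$.
The function $v\mapsto\ell(y,\sigma(v))=\log(1+e^v)-yv$ has derivative $\sigma(v)-y$ and second derivative at most $1/4$. Hence
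\[
    \ell(y,\sigma(v))-\ell(y,\sigma(v+u))\ge u\,(y-\sigma(v))-u^2/8 .
\]
The map $\kappa(v)=v+4\beta\eta(\sigma(v))$ belongs to $\mathcal{K}$, because $\sigma$ is $1/4$-Lipschitz.
Taking $y=Y$, $v=\sigma^{-1}(q(X))$, and $u=\kappa(v)-v$, and averaging over $\Dval$, we obtain $\hat G(q)\ge4\beta^2-2\beta^2$.
That is, $\beta\le r:=(\hat G(q)/2)^{1/2}$.

\emph{Step 3: combining the two.}
For $y\in\{0,1\}$, the map $p\mapsto\eta(p)(y-p)$ on $[0,1]$ is a product of two $1$-Lipschitz functions bounded by $1$.
It is therefore $2$-Lipschitz and bounded by $1$, and it remains so when $p$ is replaced by $\clip(p,\tilde a,1-\tilde a)$.
By~\eqref{eq:clip}, $\eta(q(X))(Y-q(X))=h(Y,f(X))$ for some $h\in\mathcal{F}$, and so
\[
    \E[\eta(q(X))(Y-q(X))]\le\beta+W\le r+\varepsilon .
\]
Taking the supremum over $\eta$ gives $s:=\smCE(q)\le r+\varepsilon$, which is~\eqref{eq:main}.

If $\tilde a\ge2^{-k}$, then $0\le s\le\E|Y-q(X)|\le1-2^{-k}=\sigma(B_k)\le\frac12+\frac14B_k$. Therefore
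\[
    s^2\le s^2+(s-r)^2=r^2+2s(s-r)\le r^2+\tfrac12(B_k+2)\,\varepsilon,
\]
which is~\eqref{eq:squared}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:effective}}

\begin{proof}
Write $f,q$ for $f(X),q(X)$, and note that $\tilde a\le a^*$.
Almost surely, $f<\tilde a$ implies $f<q=\tilde a\le\varepsilon_{\mathrm{UC}}\le m$, and $f>1-\tilde a$ implies $m\le1-\varepsilon_{\mathrm{OC}}\le q<f$.
Otherwise $q=f$.
Thus $q$ lies between $f$ and $m$.
Since $q$ is a function of $f$, we have $\E[Y\mid q]=\E[m\mid q]$, and Jensen's inequality gives
\[
    \TCE(q)=\E\bigl|\E[m-q\mid q]\bigr|\le\E|m-q|=\E|m-f|-\E|q-f| .
\]
For a proper convex loss $L$, the conditional risk $p\mapsto mL(1,p)+(1-m)L(0,p)$ is convex and minimized at $m$.
Its value at $q$ is therefore at most its value at $f$, and we take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sorted}}

\paragraph{Preliminary.}
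Call the sum of the coordinates of a vector its \emph{mass}.
For $t\ge0$, let $\bm{z}(t)=\clip(t\bm{w},\bm{a},\bm{b})$, and let $M(t)$ be its mass.
Then $M$ is continuous and nondecreasing, $M(0)\le1$, and $M(\max_i b_i/w_i)\ge1$.

\begin{lemma}\label{lem:clip}
If $M(t)=1$, then $\BCSoftmax_\tau(\bm{g};\bm{a},\bm{b})=\bm{z}(t)$.
\end{lemma}

\begin{proof}
If $t=0$, then $\bm{a}$ is the only feasible point.
If $t>0$, the objective in~\eqref{eq:bcsoftmax} differs on $\Delta^K$ by a constant from $\tau\sum_i\bigl(p_i+p_i\log(tw_i/p_i)\bigr)$.
The $i$-th summand has derivative $\log(tw_i/p_i)$, so its unique maximizer on $[a_i,b_i]$ is $z_i(t)$.
These coordinatewise maximizers form a feasible vector because $M(t)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
(i) Here $\bm{a}=\bm{0}$. Put $t_0=0$ and $t_i=b_i/w_i$.
On $[t_k,t_{k+1}]$ we have $\bm{z}(t)=(\bm{b}_{1:k},t\bm{w}_{k+1:K})$ and $M(t)=1-s_k+tr_k$.
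The condition defining $\rho$ thus says $M(t_{\rho+1})\ge1$, and it holds at the index $K-1$.
By minimality, $M(t_\rho)<1\le M(t_{\rho+1})$.
So $M$ equals $1$ at $t=s_\rho/r_\rho\in[t_\rho,t_{\rho+1}]$, and Lemma~\ref{lem:clip} gives the formula.

(ii) Put $t_0=\max_i b_i/w_i$, $t_i=a_i/w_i$ for $1\le i\le K$, and $t_{K+1}=0$. The vector
\[
    \bm{z}^k(t)=\bigl(\bm{a}_{1:k},\ \min(t\bm{w}_{k+1:K},\bm{b}_{k+1:K})\bigr)
\]
is continuous and nondecreasing in $t$, and it equals $\bm{z}(t)$ on $[t_{k+1},t_k]$.
Its mass runs from $\sum_{i\le k}a_i\le1$ to $\sum_{i\le k}a_i+\sum_{i>k}b_i$, and the latter is nonincreasing in $k$.
Hence its mass equals $1$ at some $u\ge0$ exactly when $k\le K'$.
For any such $u$, we have $\bm{p}(k)=\bm{z}^k(u)$: if $s_k>0$, apply Lemma~\ref{lem:clip} to the rescaled second block with $t=u/s_k$, and if $s_k=0$, both second blocks vanish.

We claim that, for $k\le K'$,
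\begin{equation}
    \bm{a}\preceq\bm{p}(k)\preceq\bm{b}\iff M(t_{k+1})\le1 .
    \label{eq:test}
\end{equation}
If $M(t_{k+1})\le1$, we can choose $u\ge t_{k+1}$, and then $\bm{a}\preceq\bm{z}(t_{k+1})\preceq\bm{z}^k(u)\preceq\bm{b}$.
Conversely, $\bm{a}\preceq\bm{z}^k(u)$ forces $u\ge t_{k+1}$, by coordinate $k+1$ if $k<K$ and trivially if $k=K$.
Then $\bm{z}(t_{k+1})\preceq\bm{z}^k(u)$, so $M(t_{k+1})\le1$.

The right side of~\eqref{eq:test} is monotone in $k$ and holds at $k=K$.
Let $\rho$ be the first index at which it holds.
Then $M(t_{\rho+1})\le1\le M(t_\rho)$, so $M(u)=1$ for some $u\in[t_{\rho+1},t_\rho]$.
As $\bm{z}^\rho(u)=\bm{z}(u)$ has mass $1$, we get $\rho\le K'$ and $\bm{p}(\rho)=\bm{z}(u)$.
Lemma~\ref{lem:clip} now gives the formula, and~\eqref{eq:test} gives the interval property.
\end{proof}

\end{document}
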